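# Certifying Marginals on Graphs of Large Girth Using Discrete Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study marginal inference in binary pairwise models whose interactions may have either sign. Korč, Kolmogorov and Lampert relax the discretized Bethe free energy to a minimum cut problem, whose solution gives an interval for each variable. We prove that, when the girth is large relative to the coupling strength per variable, these intervals contain the true marginals up to a small mean error, provided they are computed with a small reward for width. The fields are arbitrary, and belief propagation may have many fixed points.

We also prove a matching hardness result. Fix a connected model with parameters outside a set of measure zero, and consider its covers with some variables observed. Unless P = NP, the least worst-case mean error achievable in polynomial time tends to half the mean width of the intervals, as the girth grows and the observed fraction vanishes. Bethe Discrete Marginals attain this value in the limit of fine discretization.

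## 1. Introduction

Let $G=(\mathcal V,\mathcal E)$ be a simple graph with $n$ nodes, $m$ edges and girth $g$. A binary pairwise model on $G$ has energy

$$E(x)=\sum_{i\in\mathcal V}\eta_ix_i+\sum_{ij\in\mathcal E}\eta_{ij}x_ix_j,\qquad x\in\{0,1\}^n, \tag{1}$$

and distribution $p(x)=e^{-E(x)}/Z$. The parameters are finite, with $\eta_{ij}\ne0$. We write $W=\sum_{ij}|\eta_{ij}|$. An energy is *attractive* if none of its pairwise coefficients is positive.

Korč et al. (2012) proposed to estimate the marginals of $p$ with tools from MAP inference. Their *Bethe Discrete Marginals* (BDM) method discretizes the Bethe free energy and solves a linear programming (LP) relaxation. They showed that graph cuts solve this LP and give intervals containing a minimizer of the discretized function.

This guarantee concerns the approximation, and it leaves two questions about $p$ itself. Do the intervals say anything about the true marginals? When they are wide, can another efficient method, such as a learned objective, do better across graph topologies? We answer both questions for graphs of large girth.

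- **The intervals bracket the true marginals in mean error.** Add a reward $\delta$ per unit of width to the cut problem. The total distance from the true marginals to the intervals is then at most $12W/(\delta g)$, plus a discretization term. This holds for every model (1).
- **The remaining uncertainty is computationally unavoidable.** Consider large-girth covers of a fixed generic connected model, with a small fraction of the variables observed. The interval midpoints have mean error at most half the mean width, up to an arbitrarily small term. Improving this by any constant is NP-hard.

In particular, on these covers vanishing mean error is achievable in polynomial time exactly when the intervals are points, unless P = NP. This criterion differs from uniqueness of the belief propagation (BP) fixed point.

Section 2 collects the known results that we use. Section 3 states the two theorems, section 4 compares them with earlier guarantees, and section 5 lists open problems. The proofs are in the appendices.

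## 2. Background

### 2.1. Bethe free energy

For locally consistent node and edge distributions $\mu$, the Bethe free energy is

$$F(\mu)=\sum_i\big[\eta_i\mu_i(1)-H(\mu_i)\big]+\sum_{ij}\big[\eta_{ij}\mu_{ij}(1,1)+I(\mu_{ij})\big],$$

where $H$ is entropy and $I$ is mutual information. Let $F^*$ be its minimum. For fixed $\alpha_i=\mu_i(1)$ the optimal edge distributions are unique. Substituting them gives a continuous function

$$f(\alpha)=\sum_if_i(\alpha_i)+\sum_{ij}f_{ij}(\alpha_i,\alpha_j)$$

on $[0,1]^n$ (Welling & Teh, 2001). We identify $\alpha$ with the corresponding $\mu$.

**Theorem 1** (known results).

*(a) The term $f_{ij}$ is submodular if $\eta_{ij}<0$ and supermodular if $\eta_{ij}>0$ (Korč et al., 2012).*

*(b) Every minimizer of $F$ has positive entries and consists of the beliefs of a BP fixed point (Yedidia et al., 2005).*

*(c) An attractive model satisfies $Z\ge e^{-F^*}$ (Ruozzi, 2012).*

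### 2.2. Covers

An *$N$-cover* replaces each node by a fiber of $N$ copies, and each edge by a perfect matching between the two fibers. Parameters are copied. In a *random* cover the matchings are independent and uniform.

The *type* of a labeling of a cover is the vector $\mu$ of label frequencies over each node and edge. For a fixed base model and a random $N$-cover, uniformly over types,

$$\mathbb E\sum_{x\text{ of type }\mu}e^{-E(x)}=\exp\{-NF(\mu)+O(\log N)\} \tag{2}$$

(Vontobel, 2013). There are polynomially many types.

We also use the rearrangement inequality. When two lists are paired, the sum of a submodular function over the pairs is least if both lists are sorted in the same order. For a supermodular function it is least for opposite orders.

Apply this to a vector $\alpha$ on an $N$-cover of an attractive model. Sorting each fiber gives $N$ vectors on the base graph, and the sum of their $f$-values is at most the value of $\alpha$. Copying a base minimizer gives the reverse bound. Hence

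$$F^*(\text{cover})=N\,F^*(\text{base})\qquad\text{for attractive models.} \tag{3}$$

### 2.3. Roof duality and the double cover

Let $\hat G$ be the following 2-cover of $G$, with nodes $i^+$ and $i^-$. An edge with $\eta_{ij}<0$ lifts to $i^+j^+$ and $i^-j^-$. An edge with $\eta_{ij}>0$ lifts to $i^+j^-$ and $i^-j^+$.

Denote its energy by $\hat E(x^+,x^-)$ and its Bethe function by $\hat f(\alpha^+,\alpha^-)$. In the coordinates

$$z_{i^+}=x_i^+,\qquad z_{i^-}=1-x_i^-, \tag{4}$$

every pairwise coefficient equals $-|\eta_{ij}|$. Thus $\hat E$ is attractive and $\hat f$ is submodular in these coordinates. We call the exchange of the two signs the *mirror* map. It preserves $\hat f$ and reverses the order of the coordinates (4).

This is the graph of roof duality (Hammer et al., 1984), which Ruozzi & Jebara (2014) studied in connection with BP. For a finite label set $\mathcal D$, minimizing $\frac12\hat f$ over $\mathcal D^{2n}$ is the relaxation LP-2 of $f$ (Kohli et al., 2008). It requires one minimum cut (Schlesinger & Flach, 2006).

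BDM solves the equivalent relaxation LP-1, whose variables are locally consistent distributions on $\mathcal D$ and $\mathcal D^2$. It outputs the mean of each node distribution.

### 2.4. Sequential perturbations

Let $\gamma_1,\dots,\gamma_n$ be independent standard logistic variables. A *policy* chooses $x_i$ as a function of $\gamma_1,\dots,\gamma_i$. For any energy $E$,

$$\min_{\text{policies}}\ \mathbb E\Big[E(x)-\sum_i\gamma_ix_i\Big]=-\log Z. \tag{5}$$

This is the binary case of an identity of Hazan & Jaakkola (2012). It follows by backward induction from $\mathbb E\max\{a,b+\gamma_i\}=\log(e^a+e^b)$.

## 3. Marginal Intervals

### 3.1. Bracketing the true marginals

For $\delta>0$ define

$$\hat f_\delta(\alpha^+,\alpha^-)=\hat f(\alpha^+,\alpha^-)-\delta\sum_i(\alpha_i^+-\alpha_i^-).$$

This is the Bethe function of $\hat E_\delta=\hat E-\delta\sum_i(x_i^+-x_i^-)$.

**Theorem 2.** *Consider any model (1) and any $\delta>0$.*

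*(a) Suppose that $\alpha^-\le\alpha^+$ and $\hat f_\delta(\alpha^+,\alpha^-)\le\min_{[0,1]^{2n}}\hat f_\delta+\varepsilon$. Then every nonempty event $A\subseteq\{0,1\}^n$ satisfies*

$$\sum_i\operatorname{dist}\big(p(x_i=1\mid A),\,[\alpha_i^-,\alpha_i^+]\big)\le\frac1\delta\Big(\frac{12W}{g}+\varepsilon+\log\frac1{p(A)}\Big). \tag{6}$$

*(b) Let $\mathcal D_K=\{0,1/K,\dots,1\}$ with $K\ge2$. Every minimizer of $\hat f_\delta$ over $\mathcal D_K^{2n}$ satisfies the hypothesis of (a) with $\varepsilon=O((n+m)\log K/K)$, where the constant is absolute. One minimum cut in a network with $O((n+m)K^2)$ arcs finds such a minimizer.*

Appendix A contains the proof. Identity (5) turns marginalization into a MAP problem over policies, and the usual persistency argument applies to that problem. Its relaxation is convex, so a local algorithm solves it approximately. The value of the relaxation therefore changes little on passing to a random cover, where it can be identified with the Bethe minimum.

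For example, suppose $W,m=O(n)$, and take $A=\{0,1\}^n$, $\delta=g^{-1/2}$ and $K=\lceil g\log g\rceil$. The mean distance from the true marginals to the intervals is then $O(g^{-1/2})$. Adding half the computed mean width gives a certified bound on the mean error of the midpoints.

The reward cannot simply be omitted. In a symmetric low-temperature ferromagnet on a cubic graph, every true marginal is $1/2$. Yet $\hat f$ has a minimizer with $\alpha^+=\alpha^-$ close to $1$.

**Remark 1.** A few short cycles are allowed. Suppose that deleting edges of total absolute weight $W_0$ leaves girth $g$. Then (6) holds with $3W_0$ added inside the parentheses. Indeed, deletion changes the left side of inequality (9) in Appendix A by at most $W_0$, and it increases the optimization error $\varepsilon$ by at most $2W_0$.

### 3.2. Optimality of Bethe Discrete Marginals

Now fix a model on a connected graph $G$. In the coordinates (4), the minimizers of $\hat f$ form a compact lattice. Let $P^+=(\alpha^+,\alpha^-)$ be its greatest element. Its least element is the mirror image $P^-=(\alpha^-,\alpha^+)$, so $\alpha^-\le\alpha^+$.

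**Definition 3.** *The* width *of the model is $w=\frac1n\sum_i(\alpha_i^+-\alpha_i^-)$. The model is* generic *if $\hat f$ has no minimizers other than $P^+$ and $P^-$, which may coincide.*

*A* $(g,\beta)$-instance *is a cover of $G$ of girth at least $g$, together with observed values for at most a $\beta$ fraction of its variables. The* error *of an estimate is its mean absolute deviation from the conditional marginals.*

The base graph itself may have short cycles. The error measure is the one used in the experiments of Korč et al. (2012).

**Theorem 4.** *Let $G$ be connected.*

*(a) The model is generic for Lebesgue-almost every $\eta$. For a generic model, the output of BDM on $G$ with labels $\mathcal D_K$ converges to $\frac12(\alpha^++\alpha^-)$ as $K\to\infty$.*

*(b) For every $\varepsilon>0$ there are $g$ and $\beta>0$ such that assigning $\frac12(\alpha_i^++\alpha_i^-)$ to all copies of $i$ has error at most $w/2+\varepsilon$ on every $(g,\beta)$-instance.*

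*(c) Let the model be generic, and fix any $g$ and any $\varepsilon,\beta>0$. If a polynomial-time algorithm has error at most $w/2-\varepsilon$ on every $(g,\beta)$-instance, then $\mathrm P=\mathrm{NP}$.*

Appendix B contains the proof. Part (c) applies to every polynomial-time predictor, including learned objectives with features that depend on the whole graph. Learning can help on a particular distribution of graphs, as Korč et al. observed. Unless P = NP, it cannot improve on $w/2$ uniformly over these instances.

## 4. Comparison with Earlier Guarantees

**Intervals from boundary conditions.** Weitz (2006), Ihler (2007) and Mooij & Kappen (2008) bound marginals by considering worst-case boundary conditions on a tree. Their bounds hold for each variable, whereas (6) bounds a sum. However, an interval valid for all boundary conditions on a tree-shaped neighborhood must contain the belief of every BP fixed point. The intervals of section 3 need not.

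For an example, take an attractive model whose Bethe function has a unique global minimum and another local minimum, both with nonsingular Hessians. A low-temperature ferromagnet on the cube graph in a weak uniform field has this property. Add sufficiently weak edges of arbitrary signs. By compactness and the implicit function theorem, both local minima persist and $\hat f$ still has a unique minimizer. That minimizer equals its mirror image, so $w=0$. On covers of growing girth, Theorem 4 then gives vanishing error, while the intervals from tree-shaped neighborhoods stay wide.

**Exactness of the Bethe approximation.** Dembo & Montanari (2010) treat ferromagnets with fields of one sign on locally tree-like graphs. Dembo et al. (2013) and Bapst & Coja-Oghlan (2016) give sufficient conditions for the Bethe prediction of the free energy in more general models. Theorem 2 allows arbitrary signs on any fixed graph, and it remains valid where the Bethe prediction fails. Weller & Jebara (2014) bound the discretization error, which concerns the Bethe optimum and not the true marginals.

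**Computational thresholds.** For homogeneous antiferromagnetic two-spin systems of bounded degree, the threshold for approximate counting is given by tree uniqueness (Weitz, 2006; Sly, 2010; Li et al., 2013; Sly & Sun, 2014; Galanis et al., 2016). Those algorithms achieve much higher accuracy than we ask for. Theorem 4 allows different fields, degrees, strengths and signs within one model, and it determines the optimal mean error on both sides of the threshold. Our reduction follows the two-phase gadget scheme of Sly and of Sly & Sun. The inequality behind Theorem 2 supplies the control of the phases.

## 5. Conclusions and future work

On graphs of large girth, the minimum cut of Korč et al. with a small reward for width certifies the true marginals in mean error. For generic connected base models, the width of the intervals is exactly twice the limiting error threshold for polynomial-time inference on sparsely observed covers, unless P = NP.

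We do not know whether (6) has a counterpart for each individual variable, or whether the rate $1/g$ is optimal for bounded couplings. Other open cases are nongeneric models in Theorem 4(c), hard constraints, and variables with more than two labels.

## Appendix A: Proof of theorem 2

We use the coordinates (4) on $\hat G$. A *double policy* chooses both $z_{i^+}$ and $z_{i^-}$ as functions of $\gamma_1,\dots,\gamma_i$. For an energy $\Phi$ on $\hat G$, let $F^*(\Phi)$ be its Bethe minimum and set

$$U(\Phi)=\min_{\text{double policies}}\mathbb E\Big[\Phi(z)-\sum_i\gamma_i(z_{i^+}-z_{i^-})\Big].$$

**Lemma 5.** *Suppose that the coefficient of $\Phi$ on each edge over $ij$ lies in $[-|\eta_{ij}|,0]$. Then $|U(\Phi)-F^*(\Phi)|\le6W/g$.*

*Proof.* **Step 1: a convex problem.** Write the coefficient on an edge $e=uv$ as $-2b_e$, so that $\sum_eb_e\le W$. For binary values, $-2z_uz_v=|z_u-z_v|-z_u-z_v$. After dropping a constant from $\Phi$, the objective is

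$$J(z)=\mathbb E\Big[\sum_v\ell_vz_v+\sum_{e=uv}b_e|z_u-z_v|\Big],$$

where $\ell_{i^\pm}$ is a constant plus $\mp\gamma_i$. Allowing policies with values in $[0,1]$ does not change the minimum. Indeed, $J(z)$ is the average of $J(\mathbf 1[z>t])$ over $t\in(0,1)$.

Orient the edges. Put $(\nabla z)_e=z_u-z_v$, $(Cz)_e=b_e(\nabla z)_e$ and $D_v=\sum_{e\ni v}b_e$. All inner products below include an expectation. Then $J(z)=\max_yL(z,y)$, where

$$L(z,y)=\langle\ell,z\rangle+\langle Cz,y\rangle$$

and each $y_e$ is an arbitrary random variable in $[-1,1]$.

**Step 2: an iterative solution.** We use the method of Chambolle & Pock (2011), in the proximal form of He & Yuan (2012). Start from $z^0=\frac12$ and $y^0=0$. For $v\in\{i^+,i^-\}$ set

$$z_v^{t+1}=\operatorname{clip}_{[0,1]}\Big(z_v^t-\frac{\ell_v+\mathbb E[(C^\top y^t)_v\mid\gamma_1,\dots,\gamma_i]}{2D_v}\Big),$$

$$y^{t+1}=\operatorname{clip}_{[-1,1]}\big(y^t+\nabla(2z^{t+1}-z^t)\big).$$

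If $D_v=0$, use $z_v^{t+1}=\mathbf 1[\ell_v<0]$. For every feasible $\omega=(z,y)$, the projection inequalities give

$$\langle\ell+C^\top y^t+2D(z^{t+1}-z^t),\,z-z^{t+1}\rangle\ge0,$$

$$\langle C(2z^{t+1}-z^t)-b(y^{t+1}-y^t),\,y-y^{t+1}\rangle\le0.$$

The conditioning disappears from the first inequality because $z$ and $z^{t+1}$ are policies. Define the quadratic form

$$\|\omega\|_*^2=\mathbb E\sum_{e=uv}b_e\big[2z_u^2+2z_v^2+y_e^2-2y_e(z_u-z_v)\big].$$

It is nonnegative, since $(z_u-z_v)^2\le2z_u^2+2z_v^2$. Combining the two projection inequalities yields

$$L(z^{t+1},y)-L(z,y^{t+1})\le\langle\omega^{t+1}-\omega^t,\omega-\omega^{t+1}\rangle_*\le\tfrac12\|\omega-\omega^t\|_*^2-\tfrac12\|\omega-\omega^{t+1}\|_*^2.$$

Also $\|\omega-\omega^0\|_*^2\le4W$. Sum over $t<T$, take $z$ optimal, and maximize over $y$. The average $\bar z$ of $z^1,\dots,z^T$ satisfies

$$J(\bar z)-2W/T\le U(\Phi)\le J(\bar z). \tag{7}$$

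**Step 3: passing to covers.** Let $T=\lfloor g/2\rfloor\ge g/3$. For a forest, take $T$ arbitrarily large.

Let $\mathcal H$ be an $N$-cover of $G$, with an independent logistic variable at each node. Order its nodes by their images in $G$, breaking ties arbitrarily. Its double cover $\hat{\mathcal H}$ covers $\hat G$, so $\Phi$ lifts to it. Let $U_{\mathcal H}(\Phi)$ be the corresponding minimum, and run the same iteration there.

By induction, $z_v^t$ depends only on the noise within distance $t-1$ of the underlying node. The variable $y_e^t$ depends only on the noise within that distance of the two underlying endpoints. For $t\le T$ these sets have diameter less than $g$. The covering map is therefore injective on them and preserves their order.

Each conditional expectation just integrates out the later variables of such a set. Consequently, the iterates on the cover are the iterates on $G$ with the noise variables renamed. Each term of $J(\bar z)$ on the cover has the same expectation as its image. Applying (7) to both graphs gives

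$$|U(\Phi)-U_{\mathcal H}(\Phi)/N|\le2W/T\le6W/g. \tag{8}$$

**Step 4: choosing the cover.** Let $\mathcal H$ be a random $N$-cover of $\hat G$, viewed as a $2N$-cover of $G$. Each node $v$ of $\mathcal H$ inherits a sign from $\hat G$.

The graph $\hat{\mathcal H}$ splits into two parts with no edges between them. The node $v^\sigma$ belongs to the first part if $\sigma$ is the sign of $v$, and to the second otherwise. Each part is distributed as a random $N$-cover of $\hat G$, and each uses every noise variable exactly once. The logistic law is symmetric, so (5) gives

$$U_{\mathcal H}(\Phi)=-\log Z_1-\log Z_2,$$

where $Z_1,Z_2$ are the partition functions of the parts.

Theorem 1(c) and (3) give $\log Z_k\ge-NF^*(\Phi)$. Equation (2) and Jensen's inequality give $\mathbb E\log Z_k\le-NF^*(\Phi)+O(\log N)$. Thus $\mathbb E\,U_{\mathcal H}(\Phi)/(2N)\to F^*(\Phi)$, and (8) finishes the proof. □

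For a node or edge $S$ of $\hat G$, let $z_S=\prod_{v\in S}z_v$, and let $\mu_S$ be the pseudo-marginal probability that $z_S=1$. A labeling $x$ of $G$ defines a labeling $\hat z(x)=(x,1-x)$ of $\hat G$.

**Lemma 6.** *Let $\mu$ minimize $\hat f_\delta$ to within $\varepsilon$. Let $\varphi(z)=\sum_S\theta_Sz_S$, where $\theta\ge0$, $\theta_S\le|\eta_{ij}|$ for edges $S$ over $ij$, and $\sum_{S\ni v}\theta_S\le\delta$ for every node $v$. Then*

$$\log\mathbb E_p\,e^{\varphi(\hat z(x))}\le\sum_S\theta_S\mu_S+\frac{12W}g+\varepsilon. \tag{9}$$

*Proof.* Let $x$ be an optimal policy in (5) for the energy $E(x)-\varphi(\hat z(x))$. Using the same noise, let $z=(x^+,1-x^-)$ attain $U(\hat E_\delta+\varphi)$.

At each node $i$, sort the three bits $x_i^+,x_i,x_i^-$. Let $x'_i$ be the median, $z'_{i^+}$ the maximum and $1-z'_{i^-}$ the minimum. Then $x'$ is a policy and $z'$ is a double policy.

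Sorting preserves the sum of the unary terms of $\hat E(z)+E(x)$, and also the sum of the noise terms. On an edge with $\eta_{ij}<0$, the three bits at each end are now paired in the same order. On an edge with $\eta_{ij}>0$, they are paired in opposite orders. By rearrangement,

$$\hat E(z')+E(x')\le\hat E(z)+E(x).$$

Moreover, $z'\ge z$ and $z'\ge\hat z(x)$. Raising one coordinate increases $\varphi$ by an amount in $[0,\delta]$, so

$$\varphi(\hat z(x))\le\varphi(z')\le\varphi(z)+\delta\sum_v(z'_v-z_v).$$

Together these give

$$\hat E_\delta(z')+E(x')\le(\hat E_\delta+\varphi)(z)+E(x)-\varphi(\hat z(x)).$$

Add the noise terms and take expectations. By (5),

$$\log\mathbb E_p\,e^{\varphi(\hat z(x))}\le U(\hat E_\delta+\varphi)-U(\hat E_\delta).$$

Lemma 5 applies to both terms on the right. Finally, evaluating at $\mu$ shows that $F^*(\hat E_\delta+\varphi)\le F^*(\hat E_\delta)+\varepsilon+\sum_S\theta_S\mu_S$. □

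*Proof of Theorem 2.* **(a)** Jensen's inequality gives $\mathbb E_p[\varphi\mid A]\le\log\mathbb E_pe^\varphi+\log(1/p(A))$. Hence (9) implies

$$\sum_S\theta_S\big(p(\hat z_S=1\mid A)-\mu_S\big)\le\frac{12W}g+\varepsilon+\log\frac1{p(A)}. \tag{10}$$

Set $\theta_{i^+}=\delta$ when $p(x_i=1\mid A)>\alpha_i^+$, and $\theta_{i^-}=\delta$ when $p(x_i=1\mid A)<\alpha_i^-$. Set all other coefficients to zero. This gives (6).

**(b)** Sorting each pair $(\alpha_i^+,\alpha_i^-)$ does not increase $\hat f$, by rearrangement. It strictly increases the reward if some pair was out of order. Thus every grid minimizer has $\alpha^-\le\alpha^+$. The cut construction is that of section 2.3.

For the error bound, take a continuous minimizer, with node values $a_v$ in the coordinates (4). Round them to $a'_v=\lfloor Ka_v+\xi\rfloor/K$, using one common uniform $\xi\in[0,1)$. This preserves the expectations of $a_v$ and of $\min(a_u,a_v)$.

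Write $\mu_{uv}(1,1)=\min(a_u,a_v)-t_{uv}$, and set

$$t'_{uv}=\min\{t_{uv},\,a'_u,\,a'_v,\,1-a'_u,\,1-a'_v\},\qquad\mu'_{uv}(1,1)=\min(a'_u,a'_v)-t'_{uv}.$$

These values define locally consistent distributions, with $\mathbb E\mu'_{uv}(1,1)\ge\mu_{uv}(1,1)$. The energy is attractive, so its expectation does not increase. Every probability changes by at most $3/K$, so each entropy changes by $O(\log K/K)$. There are $O(n+m)$ entropy terms. □

## Appendix B: Proof of theorem 4

Constants in this appendix may depend on the base model. There is $c_0>0$ such that, in every cover, each value of a variable has probability at least $c_0$ given all other variables. We write $P^\pm$ also for the copies of these vectors on covers of $\hat G$.

### B.1. Parts (a) and (b)

**Lemma 7.** *Consider a sequence of $N$-covers $\mathcal H$ of $G$ with girth tending to infinity, and events $A$ with $\log(1/p(A))=o(N)$. Summing over the nodes and edges of $\hat{\mathcal H}$,*

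$$\sum_S\big(p(\hat z_S=1\mid A)-P_S^+\big)_+=o(N).$$

*Proof.* As $\delta\to0$, every limit point of minimizers of $\hat f_\delta$ minimizes $\hat f$, and so lies below $P^+$. Therefore $\hat f_\delta(P^+)-\min\hat f_\delta=o(\delta)$. By (3), the optimization error of $P^+$ on $\hat{\mathcal H}$ is exactly $N$ times this quantity.

Let $d$ be the maximum degree of $G$, and let $\delta$ be small. Apply (10) with $\theta_S=\delta/(d+1)$ on the positive summands and $\theta_S=0$ elsewhere. Divide by $N\delta$, pass to the limit along the sequence, and then let $\delta\to0$. □

Observing $o(N)$ variables is an event of probability at least $c_0^{o(N)}$. The node terms of Lemma 7 therefore prove part (b).

Next consider a connected attractive model with nonzero couplings, and let $B=e^{|\eta_{uv}|}>1$ on the edge $uv$. By Theorem 1(b), a Bethe minimizer has positive *messages* $r_{uv}$ such that

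$$\mu_{uv}(z_u,z_v)=\frac{r_{uv}^{z_u}\,r_{vu}^{z_v}\,B^{z_uz_v}}{Y(r_{uv},r_{vu})},\qquad Y(a,b)=1+a+b+Bab. \tag{11}$$

The odds of $\mu_u$ equal $e^{-\eta_u}$ times the product of $(1+Br_{vu})/(1+r_{vu})$ over the neighbors $v$ of $u$.

**Lemma 8.** *Let $P,Q$ be Bethe minimizers of such a model, with $P\ge Q$ at every node.*

*(a) Every message of $P$ is at least the corresponding message of $Q$. If $P$ and $Q$ agree at one node, they are equal.*

*(b) If $P\ne Q$, then on some edge both messages of $P$ are strictly larger.*

*Proof.* Let $\Delta_u\ge0$ be the difference of the log-odds at $u$, and let $d_{uv}$ be the difference of $\log r_{uv}$. The function $t\mapsto\log\frac{1+Be^t}{1+e^t}$ has derivative in $(0,1)$. Hence there are $c_{uv}\in(0,1)$ with

$$\Delta_u=d_{uv}+c_{vu}d_{vu}=\sum_{k\sim u}c_{ku}d_{ku}.$$

Combining the equations at $u$ and $v$ gives

$$(1-c_{uv}c_{vu})\,d_{uv}=\Delta_u-c_{vu}\Delta_v. \tag{12}$$

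Suppose some $d_{uv}$ is negative, and choose one with $\Delta_u$ least. Since $d_{uv}=\sum_{k\ne v}c_{ku}d_{ku}$, some $d_{ku}$ is negative. Then (12) gives $\Delta_k<\Delta_u$, a contradiction. So $d\ge0$. Now (12) shows that $\Delta_u=0$ forces $\Delta_v=0$ for each neighbor $v$, which proves (a).

For (b), choose $u$ with $\Delta_u$ greatest. Some incoming $d_{vu}$ is positive, and (12) gives $d_{uv}>0$. □

*Proof of Theorem 4(a).* On each region where the signs of the couplings are fixed, $\min\hat f$ is concave in $\eta$. It is therefore differentiable almost everywhere. At such a point all minimizers give the same gradient. Thus, in the original coordinates, they all have the same sum of the two edge distributions over each edge of $G$.

If $\hat G$ is disconnected, it consists of two copies of $G$. The equality of sums then forces $f$, and hence $\hat f$, to have a unique minimizer. The case $P^+=P^-$ is also immediate.

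Otherwise, Lemma 8(b) gives an edge $e$ on which the messages $(a,b)$ of $P^+$ strictly exceed the messages $(a',b')$ of $P^-$. For any two distributions of the form (11), with messages $(a,b)$ and $(a',b')$, their sum $\nu$ satisfies

$$\nu(0,0)\nu(1,1)-B\,\nu(0,1)\nu(1,0)=\frac{B(a-a')(b-b')}{Y(a,b)\,Y(a',b')}. \tag{13}$$

On the region $a>a'$, $b>b'$, the right side strictly decreases in $a'$ and $b'$. It strictly increases in $a$, because $\partial_a\log Y(a,b)<1/a<1/(a-a')$, and likewise in $b$.

Let $Q$ be any minimizer and $\bar Q$ its mirror image. Then $Q_e+\bar Q_e=P_e^++P_e^-$, so both pairs give the same positive value in (13). After exchanging $Q$ and $\bar Q$ if needed, both messages of $Q$ on $e$ exceed those of $\bar Q$. By Lemma 8(a), all these messages lie between those of $P^-$ and $P^+$. Strict monotonicity forces $Q_e=P_e^+$, and hence $Q=P^+$. The model is generic.

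For the claim about BDM, take an optimal LP-1 solution and let $R_i$ be the quantile function of its distribution at $i$. By rearrangement, the LP value is at least

$$\tfrac12\int_0^1\hat f\big(R(t),R(1-t)\big)\,dt.$$

Conversely, any pair in $\mathcal D_K^{2n}$ gives a half-integral LP solution of value $\frac12\hat f$. Thus almost every pair $(R(t),R(1-t))$ is a grid minimizer of $\hat f$. By continuity, all grid minimizers approach $\{P^+,P^-\}$ as $K\to\infty$. The output $\frac12\int_0^1(R(t)+R(1-t))\,dt$ therefore tends to $\frac12(\alpha^++\alpha^-)$. □

### B.2. Part (c)

We may assume $w>0$, so $\hat f$ has exactly two minimizers. Then $\hat G$ is connected, since otherwise the number of minimizers would be a square. Fix an edge $e=uv$ given by Lemma 8(b), and let $\bar e$ be its mirror image. We use the coordinates (4) on covers of $\hat G$.

**Lemma 9.** *For all $k,g$ and $\varepsilon'>0$ there are arbitrarily large covers of $\hat G$, of girth at least $g$, equipped with:*

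- *observed values for at most an $\varepsilon'$ fraction of the nodes;*
- *$k$ edges over $e$ and $k$ edges over $\bar e$, called* ports*, at pairwise distance at least $g$;*
- *a partition of the labelings into two* phases *$+$ and $-$.*

*Their distribution $q$, conditioned on the observations, has the following properties.*

*(i) Each phase has probability at least $c_0/3$.*

*(ii) Given phase $\sigma$, every labeling of the ports has probability within a factor $2$ of the product of its probabilities under the edge distributions of $P^\sigma$.*

*(iii) Given phase $\sigma$ and any labeling of the ports, the node marginals are within mean distance $\varepsilon'$ of $P^\sigma$.*

*Proof.* We construct one cover for each large integer $h$, and then let $h\to\infty$.

**Two phases.** Every finite connected graph has finite connected covers of arbitrarily large girth. Let $\Gamma$ be such a cover of $\hat G$, of girth at least $h$.

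Sorting the fibers of a Bethe minimizer on $\Gamma$ gives minimizers on $\hat G$. Each of its node values is therefore that of $P^+$ or $P^-$. By Lemma 8(a), these two vectors are the only minimizers on $\Gamma$. Shift the energy so that their value is zero.

On an $N$-cover $\mathcal H$ of $\Gamma$, let $A^\pm$ be the event that the type is within $1/h$ of $P^\pm$ in every entry. By (2), Markov's inequality and compactness, there is $c=c(h)>0$ such that, for large $N$, some $\mathcal H$ satisfies

$$Z\le e^{o(N)},\qquad\sum_{z\notin A^+\cup A^-}e^{-E(z)}\le e^{-cN}. \tag{14}$$

Also $Z\ge1$ by Theorem 1(c).

Let $\bar m(z)$ be the mean of the coordinates of $z$, and let $m^+>m^-$ be the mean node values of $P^+$ and $P^-$. Take $h$ large enough that $m^-+1/h<m^+-1/h$. For $0<t<c$, Theorem 1(c) with an added uniform field gives

$$\sum_ze^{-E(z)+tN\bar m(z)}\ge e^{tNm^+}.$$

By (14), the terms outside $A^+$ sum to $o(e^{tNm^+})$. Hence $p(A^+)\ge e^{-tN-o(N)}$. Since $t$ is arbitrary, $p(A^+)\ge e^{-o(N)}$. The same argument with complemented labels applies to $A^-$.

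**Balancing the phases.** Suppose $p(A^+)<p(A^-)$. The opposite case is symmetric, and equality needs no observations. Choose $0<\beta'<1/h$ with $\beta'\log(1/c_0)<c/2$.

Draw $l=\lceil\beta'N\rceil$ nodes independently and uniformly. A labeling $z$ equals $1$ at all of them with probability $\bar m(z)^l$. For large $N$,

$$p(A^+)(m^+-1/h)^l>(m^-+1/h)^l.$$

So for some list of nodes, observing them all to be $1$ makes $A^+$ more likely than $A^-$.

Make these observations one at a time, and stop just before $A^+$ first becomes at least as likely as $A^-$. Let $q$ be the resulting distribution. At every step the complement of $A^+\cup A^-$ has probability at most $e^{-cN}c_0^{-l}$. Fix $N$ large enough that this is below $1/h$.

One observation multiplies the probability of an event by at most $1/c_0$. It follows that $q(A^-)\ge1/3$ and $q(A^+)\ge c_0/3$. Define phase $+$ as $A^+$ and phase $-$ as its complement. This proves (i).

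**Marginals within a phase.** Now let $h\to\infty$. The observed fraction tends to zero. Consider any events $A\subseteq A^+$ with $q(A)$ bounded below.

View $\mathcal H$ as a cover of $G$, and apply Lemma 7 to the intersection of $A$ with the observations. The first of the two parts of $\hat{\mathcal H}$ described in Lemma 5 gives

$$\sum_S\big(q(z_S=1\mid A)-P_S^+\big)_+=o(|\mathcal H|),$$

where $S$ ranges over the nodes and edges of $\mathcal H$. By the definition of $A^+$, the same sum without positive parts is $O(|\mathcal H|/h)$ in absolute value. Therefore

$$\sum_S\big|q(z_S=1\mid A)-P_S^+\big|=o(|\mathcal H|). \tag{15}$$

This is uniform over events with a given lower bound on $q(A)$. The second part of $\hat{\mathcal H}$ gives the corresponding statement for $A^-$ and $P^-$, through the complemented labels.

Choose the ports independently and uniformly over $e$ and $\bar e$. With probability tending to one, they are far apart. Apply (15) successively to $A^\sigma$ intersected with each labeling of the ports already chosen. These events have probability bounded below, by induction and the positivity of $P^\sigma$.

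It follows that the joint law of the ports given $A^\sigma$ converges in probability to the required product. One more application of (15) controls the node marginals given the ports. The complement of $A^+\cup A^-$ has vanishing probability, so (ii) and (iii) hold for large $h$. □

We call such a cover a *gadget*.

**Interactions between gadgets.** Take one port in each of two gadgets. Both lie over the same edge $ij$ of $G$. Exchanging their endpoints over $j$ produces another cover of $G$.

Record the labels of the two ports, $(z_u,z_v)$ and $(z'_u,z'_v)$, in the coordinates used at $e$. The exchange multiplies the weight of a labeling by $B^{-(z_u-z'_u)(z_v-z'_v)}$. If the ports have independent laws (11), with messages $(a,b)$ and $(a',b')$, this factor has mean

$$\frac{Y(a,b')\,Y(a',b)}{Y(a,b)\,Y(a',b')}=1-\frac{(B-1)(a-a')(b-b')}{Y(a,b)\,Y(a',b')}.$$

The mean is $1$ for equal laws. For the laws $P_e^+$ and $P_e^-$ it is a constant $\rho\in(0,1)$, by the choice of $e$.

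In these coordinates, the edge distribution of $P^\sigma$ on $\bar e$ is $P_e^{-\sigma}$. Exchanging two ports over $e$ thus penalizes unequal phases by the factor $\rho$. Exchanging a port over $e$ with one over $\bar e$ penalizes equal phases by $\rho$.

Observing the endpoint over $u$ of an unused port multiplies the weight of phase $\sigma$ by $P_u^\sigma$ or $1-P_u^\sigma$. Since $P_u^+>P_u^-$, repeated observations implement any unary energy on the phase, up to an additive constant and a bounded error. Below we identify the phases $+$ and $-$ with $1$ and $0$.

**The reduction.** There are constants $\tau,\kappa\in(0,1)$ for which the following problem is NP-hard on bounded-degree graphs $\Lambda$ with $M$ nodes: decide whether the independence number is at least $(\tau+\kappa)M$ or at most $(\tau-\kappa)M$ (Papadimitriou & Yannakakis, 1991; Arora et al., 1998). Put $y^*=1$ in the first case and $y^*=0$ in the second.

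Let $X$ be a bounded-degree multigraph on the same nodes, in which every set of $d\le M/2$ nodes has at least $2d$ outgoing edges. It is obtained in polynomial time by repeating the edges of an explicit expander (see Dinur, 2007). For $s,y\in\{0,1\}^M$ define

$$\Psi(s,y)=\sum_i(\tau-s_i)y_i+\sum_{ij\in\Lambda}s_is_j+\sum_{ij\in X}\mathbf 1[y_i\ne y_j].$$

For $y\equiv0$ the minimum over $s$ is zero. For $y\equiv1$ it is $\tau M$ minus the independence number. Replacing $d$ minority coordinates of $y$ by the majority value decreases $\Psi$ by at least $2d-d=d$. Hence

$$\Psi(s,y)-\min\Psi\ge\kappa\,|\{i:y_i\ne y^*\}|. \tag{16}$$

Up to a constant and unary terms with bounded coefficients,

$$2\Psi=\sum_i\mathbf 1[s_i\ne y_i]+\sum_{ij\in\Lambda}\mathbf 1[s_i=s_j]+2\sum_{ij\in X}\mathbf 1[y_i\ne y_j].$$

Fix a small $\varepsilon'<\beta/2$ and then a large integer $L$. Use one gadget for each variable of $\Psi$, and implement the energy $2L\log(1/\rho)\,\Psi$ by exchanges and observations. This needs $k=O(L)$ ports of each kind.

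Use copies of one gadget for the variables $s_i$ and copies of a much larger one for the $y_i$, so that the latter contain at least a $1-\varepsilon'$ fraction of all nodes. Both gadgets are independent of $\Lambda$. The construction is therefore deterministic and takes polynomial time.

For large enough gadgets the observed fraction is at most $\beta$. A cycle through a new edge must travel inside some gadget between two distinct endpoints of removed ports. Such a path has length at least $g-1$. We have thus built a $(g,\beta)$-instance.

By (i) and (ii), the total weight of a phase vector $(s,y)$ is proportional to $\rho^{2L\Psi(s,y)}$, within a factor $C_1^M$. The constant $C_1$ does not depend on $L$ or $k$. By (16), the probability that at least $\varepsilon'M$ of the $y_i$ differ from $y^*$ is at most

$$\big(4C_1^2\rho^{2L\kappa\varepsilon'}\big)^M,$$

which is at most $\varepsilon'$ for large $L$.

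Given all phases and port labels, each gadget has its original conditional law. By (iii), the true marginals on the large gadgets are therefore within mean distance $3\varepsilon'$ of $P^+$ if $y^*=1$, and of $P^-$ if $y^*=0$. These two vectors are at mean distance exactly $w$.

On the large gadgets, an estimate with overall error at most $w/2-\varepsilon$ is within mean distance

$$\frac{w/2-\varepsilon}{1-\varepsilon'}+3\varepsilon'$$

of the correct vector. For small $\varepsilon'$ this is below $w/2$ by a fixed margin. Comparing the estimate with fixed rational approximations of $P^+$ and $P^-$ therefore determines $y^*$. □
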